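\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CLV}{\mathrm{CLV}}
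\newcommand{\NRT}{\texttt{NRT}}
\newcommand{\Bait}{\texttt{Bait}}

\begin{document}

\title{Robust Submodular Multi-Robot Tracking on Arbitrary Networks: A Constant-Factor Guarantee with Nearly Optimal Link-Budget Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ robots chooses its motion, an attacker disables sensors and cuts communication links, and the team obtains the tracking quality of its best surviving connected subgroup. The known guarantees for this problem require a complete communication graph and vanish as the curvature of the objective tends to one. We treat every fixed communication graph and every normalized non-decreasing submodular objective, and we compare with a benchmark that faces more attacks than the team does. Our algorithm, \textit{Network-Robust Tracking} (\NRT), turns any $\rho$-approximate attack-free planner into a robust one with polynomial overhead. It attains a fraction $\rho(1-1/\beta_s-2\epsilon)$ of the optimum against $\beta_s$ times as many sensing attacks and $O(\epsilon^{-2}\log N\log\log N)$ times as many link cuts. This holds even if the benchmark may plan after seeing the attack. We then show that the slack in the link budget is nearly optimal. With polynomially many evaluations of the objective, a constant ratio requires slack $\Omega(\log N/\log\log N)$ in the worst case, even for range-limited radios in three dimensions. More generally, let $2\le K\le N^{1/20}$ and suppose only links are attacked. Then the worst-case slack needed for ratio $\Omega(1/K)$ with polynomially many evaluations lies between $\Omega(x/\log x)$ and $O(x)$, where $x=\log_K N$. This last upper bound uses an exponential-time graph partitioning step.
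\end{abstract}

\begin{IEEEkeywords}
Multi-Robot Systems; Target Tracking; Adversarial Environments; Submodular Optimization; Expander Decomposition.
\end{IEEEkeywords}

\section{Introduction}

Robots that track targets together gain from pooling their measurements, and the pooling usually takes place over a sparse network. For example:
\begin{itemize}
\item \textit{Wide-area surveillance:} Aerial robots can reach only the teammates within radio range.
\item \textit{Underground search:} Measurements travel along chains of relays.
\item \textit{Contested airspace:} A jammer can select the few links that hold the team together.
\end{itemize}
In each case a plan can fail in two ways. The sensors that it depends on may be disabled, or robots with complementary measurements may be separated from each other.

Most of the theory of robust planning concerns the first failure. For submodular maximization under a cardinality constraint, \cite{orlin,bogunovic} give constant factors when few elements are removed. For teams in which each robot picks one action, \cite{zhou18,tzoumas,schlotfeldt} allow any number of removals. Their factors depend on the curvature of the objective or decay with the number of attacks. The distributed algorithms of \cite{zhou20,liu} work on general graphs, but there the graph restricts the planning and its links are not attacked. The recent work \cite{hwang} constrains the motion so that the survivors stay connected, and again obtains a curvature-dependent bound.

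The closest work is that of Zhou and Kumar \cite{zk}. They introduced the model with both kinds of attack, in which the team is credited with its best connected subgroup. Their algorithm replaces link cuts by an equivalent number $\alpha_{c,s}$ of sensing attacks. For a submodular objective of curvature $k_\Phi$, their stated ratio is
\[
\min\left\{\frac{1-k_\Phi}{1+k_\Phi},\ \frac{1-k_\Phi}{\alpha_{c,s}}\right\}.
\]
This ratio is zero as soon as one useful action is redundant given all the others. The replacement also relies on the symmetry of the complete graph, and \cite{zk} names decentralized networks as a future direction. On a general graph, no single number describes the damage done by a given number of cuts. One does not know in advance which robots will remain together, or whether they should cooperate in many small groups or in one large group.

\textbf{Contributions.} We determine, up to $\log\log N$ factors, what is needed for a curvature-free constant-factor guarantee on arbitrary networks. All results concern normalized non-decreasing submodular objectives and a graph that does not depend on the chosen motion.

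\textbf{1. Problem.} We pose the problem of \cite{zk} on an arbitrary graph. We compare a plan facing $\alpha_s$ sensing attacks and $\alpha_c$ link cuts with a benchmark facing $\beta_s\alpha_s$ and $\beta_c\alpha_c$ of them. We call $\beta_s$ and $\beta_c$ the \textit{slacks}.

\textbf{2. Solution.} We give an algorithm, \NRT, that converts link cuts into sensing attacks with a \textit{submodular price}. The price is derived from an attack that the algorithm itself maintains. In every round, \NRT\ either finds a robust plan or makes this attack cheaper. It chooses control inputs only by calling an attack-free planner on subteams.

\textbf{3. Analysis.} Given a $\rho$-approximate planner, \NRT\ has ratio $\rho(1-1/\beta_s-2\epsilon)$ and polynomial overhead. The link slack is $O(\epsilon^{-2}\log N\log\log N)$ on every graph and $5/\epsilon^2$ on the complete graph. The benchmark may even choose its plan after seeing the attack. With $\beta_s=1/\epsilon$, the polynomial-time ratio approaches $1-1/e$, which is optimal already without attacks unless $\mathrm{P}=\mathrm{NP}$.

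\textbf{4. Limits.} On the hypercube, no algorithm with polynomially many evaluations has a constant ratio with link slack $o(\log N/\log\log N)$. With constant slack, its ratio is $N^{-\Omega(1)}$. The same holds for certain three-dimensional networks defined by a radio range. We also give nearly matching bounds on the trade-off between slack and ratio, for algorithms that are limited in their evaluations but not in their running time.

Comparing with a handicapped benchmark is the resource augmentation of \cite{sleator}. Competing with the best solution after deletions is standard for deletion-robust summaries \cite{dutting}. There, however, the algorithm also selects again after the deletions, while our plan is fixed beforehand. We credit the other ideas that we use where they appear.

\section{Problem Formulation}

\textbf{Notation.} For a graph $\cG=(\cV,\cE)$ and $\cX\subseteq\cV$, let $\cE(\cX)$ be the set of links inside $\cX$, let $\cG[\cX]$ be the induced subgraph, and let $\delta(\cX)$ be the set of links with exactly one end in $\cX$. For $\cD\subseteq\cX$, put $\delta_\cX(\cD)=\delta(\cD)\cap\cE(\cX)$. For weights $\mu$ on $\cV$, put $\mu(\cX)=\sum_{i\in\cX}\mu(i)$. We read $\log\log N$ as $\max\{1,\log\log N\}$.

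\subsection{Framework}

\paragraph{Robots} The team $\cV$ has $N\ge2$ robots. Robot $i$ has a finite nonempty set $\cU_i$ of control inputs. These sets are disjoint, and their union is $\cU$. A \textit{plan} $\bu$ selects one input $u_i\in\cU_i$ for each robot, and $\bu_\cX=\{u_i:i\in\cX\}$.

\paragraph{Communication} The links form a known simple undirected graph $\cG=(\cV,\cE)$, which is the same for all plans. Planning is centralized. After moving, the robots share measurements along the surviving links.

\paragraph{Objective} The function $\Phi:2^\cU\to\mathbb{R}_{\ge0}$ gives the tracking quality of a set of pooled measurements. It is normalized, non-decreasing and submodular (Section~\ref{sec:props}). Examples are the number of targets seen, and the reduction in the log determinant of a Kalman filter's covariance under independent measurement noises \cite{shamaiah}. Algorithms access $\Phi$ by evaluating it. In running-time statements, all numerical data are rationals of polynomial length.

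\paragraph{Attacks} An attack is a pair $(\cA,\cF)$ with $\cA\subseteq\cV$ and $\cF\subseteq\cE$. The links in $\cF$ are cut. The robots in $\cA$ lose their measurements but can still relay. As in \cite{zk}, the resulting quality is
\[
Q(\bu;\cA,\cF)=\max_{\cC}\ \Phi(\bu_{\cC\setminus\cA}),
\]
where $\cC$ ranges over the connected components of $\cG-\cF$.

\subsection{Problem Definition}

For budgets $\alpha_s,\alpha_c\ge0$, define
\begin{align*}
\val(\bu;\alpha_s,\alpha_c)&=\min_{|\cA|\le\alpha_s,\ |\cF|\le\alpha_c}Q(\bu;\cA,\cF),\\
\OPT(\alpha_s,\alpha_c)&=\max_{\bu}\ \val(\bu;\alpha_s,\alpha_c),\\
\CLV(\alpha_s,\alpha_c)&=\min_{|\cA|\le\alpha_s,\ |\cF|\le\alpha_c}\ \max_{\bu}\ Q(\bu;\cA,\cF).
\end{align*}
The last quantity is the value of a \textit{clairvoyant} team, which plans after seeing the attack. It satisfies $\CLV\ge\OPT$.

\begin{problem}[Robust Tracking on a Network]\label{prob}
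Given $\cG$, the sets $\cU_i$, the objective $\Phi$ and the budgets $\alpha_s,\alpha_c$, find a plan $\bu$ that maximizes $\val(\bu;\alpha_s,\alpha_c)$.
\end{problem}

The problem of \cite{zk} is the case of a complete graph. An algorithm has \textit{ratio $r$ with slacks $(\beta_s,\beta_c)$} if on every instance
\[
\val(\bu;\alpha_s,\alpha_c)\ge r\,\OPT(\beta_s\alpha_s,\beta_c\alpha_c).
\]
For a randomized algorithm, the left side is taken in expectation. We prove our upper bounds against $\CLV$ and our lower bound against $\OPT$, so each result holds for both benchmarks.

\section{Algorithm for Problem~\ref{prob}}

\NRT\ (Algorithm~\ref{alg:nrt}) is given the benchmark's budgets as integers $\gamma_s,\gamma_c\ge0$. It uses two interchangeable routines.

The first routine is an attack-free planner. Let $\Phi^\star(\cX)=\max_\bu\Phi(\bu_\cX)$. For $0<\rho\le1$, a \textit{$\rho$-planner} takes any $\cX\subseteq\cV$ and returns inputs for $\cX$ with $\Phi(\bu_\cX)\ge\rho\,\Phi^\star(\cX)$. The greedy algorithm is a $1/2$-planner \cite{fisher}. For each fixed $\epsilon>0$, there is a deterministic polynomial-time $(1-1/e-\epsilon)$-planner \cite{bf}.

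The second routine partitions the graph and never evaluates $\Phi$. A \textit{$(K,L)$-decomposer} for $\cG$ takes weights $\mu\ge0$ with $\mu(\cV)>0$ and a number $\epsilon\in(0,1)$. It returns a partition $\cP$ of $\cV$ into \textit{clusters} such that:
\begin{itemize}
\item[(D1)] $\sum_{\cX\in\cP}|\delta(\cX)|\le\epsilon\mu(\cV)$.
\item[(D2)] For every $\cX\in\cP$ and $\cF\subseteq\cE(\cX)$, some union $\cD$ of at most $K$ components of $\cG[\cX]-\cF$ satisfies $\mu(\cX\setminus\cD)\le L|\cF|/\epsilon$.
\end{itemize}

\begin{lemma}[Decomposers]\label{lem:dec}
The following decomposers exist.
\begin{enumerate}
\item For every graph, a polynomial-time decomposer with $K=1$ and $L=O(\log N\log\log N)$.
\item For every graph and integer $K\ge1$, an exponential-time decomposer with $L=2\log_{K+1}N$.
\item For the complete graph, a polynomial-time decomposer with $K=1$ and $L=4$.
\end{enumerate}
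\end{lemma}

Part 1 follows from the flow-expander decomposition of Anand \cite{anand}, which sharpens that of Bansal, Jambulapati and Saranurak \cite{bjs}. Part 2 is the usual potential argument for expander decompositions.

\begin{algorithm}[t]
\caption{Network-Robust Tracking (\NRT).}\label{alg:nrt}
\begin{algorithmic}[1]
\REQUIRE Graph $\cG$; objective $\Phi$; a $\rho$-planner; a $(K,L)$-decomposer; integers $\gamma_s,\gamma_c\ge0$; $\epsilon\in(0,1)$.
\ENSURE A plan $\bu$.
\STATE For each robot $i$, let $v_i$ be the value of the planner's output on $\{i\}$. Let $\bar v$ be the $(\gamma_s+1)$-th largest $v_i$, or $0$ if $\gamma_s\ge N$.
\STATE If $\bar v=0$, return any plan.
\STATE $\tau\leftarrow N\bar v/\rho$;\quad $(\cA,\cF)\leftarrow(\cV,\emptyset)$.
\LOOP
\IF{$p(\cA,\cF)<\gamma_c+1$}
\STATE $\tau\leftarrow(1-\epsilon)\tau$;\quad $(\cA,\cF)\leftarrow(\cV,\emptyset)$. \label{l:lower}
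\ENDIF
\STATE Compute $\mu$ by \eqref{eq:mu}, and let $\cP$ be the decomposer's output on $(\mu,\epsilon)$. \label{l:dec}
\FOR{each $\cX\in\cP$ with $b_\cX>0$}
\STATE $(\bu_\cX,\cZ_\cX,g_\cX)\leftarrow\Bait(\cX,\ \rho\tau\kappa_\cX/b_\cX)$.
\ENDFOR
\IF{$g_\cX\ge\rho\tau$ for all these clusters}
\STATE Give arbitrary inputs to the remaining robots, and return $\bu$. \label{l:ret}
\ENDIF
\STATE Pick $\cX$ with $g_\cX<\rho\tau$, and a set $\cD$ attaining the minimum in \eqref{eq:kappa} for $\cZ=\cZ_\cX$.
\STATE $\cA\leftarrow(\cA\setminus\cD)\cup(\cZ_\cX\cap\cD)$;\newline $\cF\leftarrow(\cF\cap\cE(\cV\setminus\cD))\cup\delta(\cD)$. \label{l:upd}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Baiting under a submodular price (\Bait).}\label{alg:bait}
\begin{algorithmic}[1]
\REQUIRE A set $\cX\subseteq\cV$; a normalized non-decreasing submodular function $\kappa$ on subsets of $\cX$.
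\ENSURE Inputs $\bu_\cX$; a set $\cZ\subseteq\cX$; a number $g$.
\STATE $\cZ\leftarrow\emptyset$.
\LOOP
\STATE Keep the inputs of $\cZ$. Set the inputs of $\cX\setminus\cZ$ to the planner's output on $\cX\setminus\cZ$.
\STATE Compute $g=\min_{\cY\subseteq\cX}\{\Phi(\bu_{\cX\setminus\cY})+\kappa(\cY)\}$ and a minimizer $\cW$.
\STATE If $\cW\subseteq\cZ$, return $(\bu_\cX,\cZ,g)$.
\STATE $\cZ\leftarrow\cZ\cup\cW$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Pricing communication attacks (Step 1)}

We put both kinds of attack on one scale:
\[
p(\cA,\cF)=\sigma|\cA|+|\cF|,\qquad \sigma=\frac{\gamma_c+1}{\gamma_s+1}.
\]
An attack of price below $\gamma_c+1$ has $|\cA|\le\gamma_s$ and $|\cF|\le\gamma_c$.

Call an attack \textit{$\tau$-blocking} if $\Phi^\star(\cC\setminus\cA)<\tau$ for every component $\cC$ of $\cG-\cF$. Such an attack holds all plans below $\tau$. \NRT\ maintains a target $\tau$ and a $\tau$-blocking attack, and it distributes the price of this attack over the robots:
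\begin{equation}\label{eq:mu}
\mu(i)=\sigma\,\mathbf{1}[i\in\cA]+\tfrac12\,|\{e\in\cF:i\in e\}|.
\end{equation}
Thus $\mu(\cV)=p(\cA,\cF)$. The network is decomposed with respect to these weights. Each cluster $\cX$ receives a credit
\[
b_\cX=\mu(\cX)-|\delta(\cX)|
\]
and a price function on sets $\cZ\subseteq\cX$:
\begin{equation}\label{eq:kappa}
\kappa_\cX(\cZ)=\min_{\cD\subseteq\cX}\big\{\sigma|\cZ\cap\cD|+|\delta_\cX(\cD)|+\mu(\cX\setminus\cD)\big\}.
\end{equation}
To interpret \eqref{eq:kappa}, suppose that the attacker wants to deny the cluster the measurements of $\cZ$. It cuts out a part $\cD$ and disables the sensors of $\cZ$ in that part. Outside $\cD$ it keeps the current attack. The function $\kappa_\cX$ takes the role that the single number $\alpha_{c,s}$ has in \cite{zk}.

\subsection{Planning against priced sensing attacks (Step 2)}

Within a cluster, \Bait\ (Algorithm~\ref{alg:bait}) calls the planner and finds the most profitable removal. It freezes the inputs of the removed robots and plans again for the others. The frozen robots serve as bait in the sense of \cite{zhou18,tzoumas}, but here the attacker's responses select them, and not their individual values.

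If every cluster resists, \NRT\ returns the combined plan. If some cluster fails, its bait set gives a cheaper blocking attack. This alternation between improving a cut and certifying good connectivity is in the spirit of R\"acke's decomposition \cite{racke}. The algorithm never has to compute a worst-case attack on a given plan.

\section{Performance Analysis of Algorithm~\ref{alg:nrt}}

\subsection{Properties of Set Functions}\label{sec:props}

A set function $f$ is \textit{normalized} if $f(\emptyset)=0$, and \textit{non-decreasing} if $f(\cX)\le f(\cY)$ whenever $\cX\subseteq\cY$. It is \textit{submodular} if
\[
f(\cX)+f(\cY)\ge f(\cX\cup\cY)+f(\cX\cap\cY)
\]
for all $\cX,\cY$. A function with all three properties is subadditive. Sums of submodular functions are submodular, and so is $\cY\mapsto f(\cX\setminus\cY)$ if $f$ is. A submodular function can be minimized in polynomial time from its evaluations \cite{gls}.

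\subsection{Performance Analysis for \NRT}

\begin{theorem}[Approximation bound]\label{thm:main}
Run \NRT\ with a $\rho$-planner and a $(K,L)$-decomposer. Its plan $\bu$ satisfies, simultaneously for all $\alpha_s,\alpha_c\ge0$,
\begin{equation}\label{eq:main}
\val(\bu;\alpha_s,\alpha_c)\ge\frac{\rho}{K}\,(1-\epsilon-\xi)\,\CLV(\gamma_s,\gamma_c),
\end{equation}
where
\[
\xi=\frac{\alpha_s}{\gamma_s+1}+\Big(1+\frac{L}{\epsilon}\Big)\frac{\alpha_c}{\gamma_c+1}.
\]
\end{theorem}

\begin{theorem}[Running time]\label{thm:time}
\NRT\ runs for $O(\epsilon^{-1}N(|\cE|+1)\log(N/\rho))$ rounds. Each round makes one call to the decomposer, and $O(N)$ planner calls and submodular minimizations. All other work is polynomial.
\end{theorem}

All proofs are in the appendix. Set $\gamma_s=\lfloor\beta_s\alpha_s\rfloor$ and $\gamma_c=\lfloor\beta_c\alpha_c\rfloor$. Then $\xi\le1/\beta_s+(1+L/\epsilon)/\beta_c$. Choosing $\beta_c\ge(1+L/\epsilon)/\epsilon$ and applying Lemma~\ref{lem:dec} gives the next two corollaries.

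\begin{corollary}[Polynomial time]\label{cor:poly}
Let $\beta_s\ge1$ and $\epsilon\in(0,1)$. Given a polynomial-time $\rho$-planner, one can compute, on every graph and in time polynomial in the input size and $1/\epsilon$, a plan with
\[
\val(\bu;\alpha_s,\alpha_c)\ge\rho\Big(1-\frac1{\beta_s}-2\epsilon\Big)\CLV(\beta_s\alpha_s,\beta_c\alpha_c),
\]
where $\beta_c=O(\epsilon^{-2}\log N\log\log N)$. On the complete graph, $\beta_c=5/\epsilon^2$ suffices.
\end{corollary}

Any fixed $\beta_s>1$ therefore gives a constant ratio. With $\beta_s=1/\epsilon$ and the planner of \cite{bf}, the ratio is $1-1/e-O(\epsilon)$. The constant $1-1/e$ cannot be improved unless $\mathrm{P}=\mathrm{NP}$, because the attack-free case contains maximum coverage \cite{feige}. A better planner for a special class of objectives improves the robust ratio in proportion.

\begin{corollary}[Trading slack for quality]\label{cor:trade}
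On every graph and for every integer $K\ge1$, polynomially many evaluations of $\Phi$ and exponential time suffice to find a plan with
\[
\val(\bu;\alpha_s,\alpha_c)\ge\frac1{8K}\,\CLV(2\alpha_s,\beta_c\alpha_c),
\]
where $\beta_c=8+128\log_{K+1}N$.
\end{corollary}

Here we used the greedy planner, $\beta_s=2$ and $\epsilon=1/8$.

\begin{remark}[The value of seeing the attack]
An exact planner and part 2 of Lemma~\ref{lem:dec} give an approximate minimax theorem. On every graph,
\[
\OPT(\alpha_s,\alpha_c)\ge(1-3\epsilon)\,\CLV(\alpha_s/\epsilon,\beta_c\alpha_c)
\]
with $\beta_c=O(\epsilon^{-2}\log N)$. Thus one plan, announced in advance, does almost as well as a team that sees a larger attack before planning.
\end{remark}

\section{Limits of Robust Planning}

The logarithmic link slack is essentially unavoidable. The following bound uses no complexity assumption and no sensing attacks.

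\begin{theorem}[Lower bound]\label{thm:lb}
Fix $a\ge1$. Let $d$ be a sufficiently large multiple of $10$, and let $\cG$ be the hypercube on $N=2^d$ robots, each with $N^{1/5}$ inputs. For $2\le K\le N^{1/20}$, put
\[
x=\log_KN,\qquad \beta_c=\frac{x}{6800\ln(ax)}.
\]
There is a budget $\alpha_c$ with the following property. For every randomized algorithm that makes at most $N^a$ evaluations, there is a matroid rank function $\Phi$ on which its plan satisfies
\[
\mathbb{E}\,\val(\bu;0,\alpha_c)<\frac1K\,\OPT(0,\beta_c\alpha_c).
\]
\end{theorem}

For constant $K$, ratio $1/K$ thus needs slack $\Omega(\log N/\log\log N)$. This matches Corollary~\ref{cor:poly} within a factor $O((\log\log N)^2)$. Taking $x$ to be a large constant shows that every constant slack, including none, forces a ratio $N^{-\Omega(1)}$. For general $K$ in the stated range, Theorem~\ref{thm:lb} and Corollary~\ref{cor:trade} place the slack needed for ratio $\Omega(1/K)$ between $\Omega(x/\log x)$ and $O(x)$.

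The proof hides a partition of the team inside the objective, following the hidden-set method of \cite{sf}. The hypercube is a known hard case for expander decomposition \cite{alev}. However, its obvious cheap partitions are into subcubes, and there are only $3^d$ subcubes, so an algorithm can inspect all of them. We use instead a partition generated by many random conjunctions, similar to the tribes function \cite{bl}. It cuts few links, yet any fixed large query is spread over its classes with overwhelming probability.

The bound also applies to networks defined by a radio range.

\begin{corollary}[Range-limited radios]\label{cor:geo}
There is an absolute constant $c>0$ such that the following holds for every fixed $a\ge1$ and infinitely many $N$. There is a placement of $N$ robots in $\mathbb{R}^3$, with links between robots at distance at most $1$ and at most $N^{1/5}$ inputs per robot, for which the conclusion of Theorem~\ref{thm:lb} holds with $2\le K\le N^{1/60}$ and $\beta_c=cx/\ln(ax)$.
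\end{corollary}

\section{Conclusion}

For non-decreasing submodular objectives on arbitrary fixed networks, robust planning reduces to attack-free planning once the benchmark faces somewhat more attacks. For a constant ratio, any fixed sensing slack above one is enough. The link slack needed in the worst case is $\log N$, up to $\log\log N$ factors.

Three questions remain. The first is to close the $\log\log N$ gaps. The second is to obtain the trade-off of Corollary~\ref{cor:trade} in polynomial time. The third concerns objectives that are not submodular, such as the trace of the covariance used in the simulations of \cite{zk}, which our results do not cover.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:dec}}

\textit{Part 1.} We use the following result \cite[Section 5]{anand}. Let $\omega$ be positive integer vertex weights of total $W$, and let $\phi>0$ be rational. In polynomial time one can delete at most $\phi W\Gamma$ links, where $\Gamma=O(\log W\log\log W)$, so that every remaining component has this property: each multicommodity demand on it whose total at every vertex $i$ is at most $\omega(i)$ can be routed inside it with congestion $1/\phi$. (The earlier \cite[Theorem 3.1]{bjs} gives the same statement with $\Gamma=\log^{1+o(1)}W$.)

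Take $\omega(i)=\lfloor N\mu(i)/\mu(\cV)\rfloor+1$, so that $W\le2N$, and take $\phi=\epsilon\mu(\cV)/(2W\Gamma)$. Let the clusters be the remaining components. At most $\epsilon\mu(\cV)/2$ links run between clusters, which gives (D1).

Fix a cluster $\cX$ and $\cF\subseteq\cE(\cX)$. Let $\cD$ be a component of $\cG[\cX]-\cF$ of largest $\omega$-weight. Route $\omega(i)\omega(j)/\omega(\cX)$ units between every pair $\{i,j\}\subseteq\cX$. All demand between different components $\cC$ passes through $\cF$, so
\[
\frac{|\cF|}{\phi}\ge\frac12\sum_\cC\frac{\omega(\cC)\,\omega(\cX\setminus\cC)}{\omega(\cX)}\ge\frac{\omega(\cX\setminus\cD)}2 .
\]
Since $\mu\le\omega\,\mu(\cV)/N$, we get $\mu(\cX\setminus\cD)\le8\Gamma|\cF|/\epsilon$. This is (D2) with $L=8\Gamma$.

\textit{Part 2.} Put $\eta=\epsilon/\ln N$. Choose a partition that minimizes
\[
\sum_{\cX\in\cP}\big(|\delta(\cX)|+\eta\,\mu(\cX)\ln\mu(\cX)\big),
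\]
where terms with zero weight contribute zero. Compare it with the partition $\{\cV\}$. A distribution on at most $N$ points has entropy at most $\ln N$, so
\[
\sum_\cX|\delta(\cX)|\le\eta\sum_\cX\mu(\cX)\ln\frac{\mu(\cV)}{\mu(\cX)}\le\epsilon\mu(\cV).
\]
Splitting a cluster $\cX$ into the components $\cC$ of $\cG[\cX]-\cF$ raises the boundary sum by at most $2|\cF|$. By minimality,
\[
\eta\sum_\cC\mu(\cC)\ln\frac{\mu(\cX)}{\mu(\cC)}\le2|\cF|.
\]
At most $K$ components have weight above $\mu(\cX)/(K+1)$. Let $\cD$ be their union. The last inequality gives $\eta\ln(K+1)\,\mu(\cX\setminus\cD)\le2|\cF|$, which is (D2).

\textit{Part 3.} Start with $\cX=\cV$. While $|\cX|\ge2$ and some $i\in\cX$ has $\mu(i)>2(|\cX|-1)/\epsilon$, remove $i$ from $\cX$ and make it a cluster. This separates fewer than $\epsilon\mu(i)/2$ new links, so (D1) holds.

Singleton clusters satisfy (D2). Suppose the final set $\cX$ has size $n\ge2$. Then all its weights are at most $2n/\epsilon$. If $\cD$ is a largest component of $\cG[\cX]-\cF$, then
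\[
|\cF|\ge\tfrac12\sum_\cC|\cC|(n-|\cC|)\ge\tfrac12n(n-|\cD|).
\]
Hence $\mu(\cX\setminus\cD)\le4|\cF|/\epsilon$. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:time}}

We first show that \Bait\ receives a valid price function. We then analyze \Bait, the update of the attack, and the returned plan.

\begin{lemma}\label{lem:kappa}
The function $\kappa_\cX$ is normalized, non-decreasing and submodular. Its value and a minimizing set $\cD$ can be found by one minimum cut computation.
\end{lemma}

\begin{proof}
Taking $\cD=\cX$ shows that $\kappa_\cX(\emptyset)=0$. Monotonicity is immediate from \eqref{eq:kappa}.

Let $\cD_1$ and $\cD_2$ be minimizers for $\cZ_1$ and $\cZ_2$. Use $\cD_1\cap\cD_2$ for $\cZ_1\cup\cZ_2$, and $\cD_1\cup\cD_2$ for $\cZ_1\cap\cZ_2$. Checking one robot at a time gives
\begin{multline*}
|(\cZ_1\cup\cZ_2)\cap\cD_1\cap\cD_2|+|\cZ_1\cap\cZ_2\cap(\cD_1\cup\cD_2)|\\
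\le|\cZ_1\cap\cD_1|+|\cZ_2\cap\cD_2|.
\end{multline*}
The other two terms of \eqref{eq:kappa} are submodular in $\cD$. Adding these inequalities proves submodularity.

Finally, give the links of $\cG[\cX]$ unit capacity. Join a source to each $i\in\cX$ with capacity $\mu(i)$, and join each $i\in\cZ$ to a sink with capacity $\sigma$. The expression in \eqref{eq:kappa} is the capacity of the cut with $\cD$ on the source side.
\end{proof}

The next lemma is related to Edmonds' polymatroid intersection theorem \cite{edmonds}. We prove it directly.

\begin{lemma}\label{lem:bait}
\Bait\ stops after at most $|\cX|+1$ iterations. Its output satisfies
\[
g\ge\max\{\kappa(\cZ),\ \rho\,\Phi^\star(\cX\setminus\cZ)\}.
\]
\end{lemma}

\begin{proof}
The set $\cZ$ grows in every iteration except the last. Write $f(\cY)=\Phi(\bu_\cY)$ for the current inputs. We claim that throughout the run
\begin{equation}\label{eq:inv}
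f(\cZ\setminus\cY)\ge\kappa(\cZ)-\kappa(\cY)\quad\text{for all }\cY\subseteq\cZ.
\end{equation}
This holds for $\cZ=\emptyset$. It is unaffected by replanning, which does not change the inputs of $\cZ$. It remains to check the passage from $\cZ$ to $\cZ'=\cZ\cup\cW$.

Fix $\cY\subseteq\cZ'$. The set $\cZ'\setminus\cY$ is the disjoint union of
\[
\cR=\cZ\setminus(\cW\cup\cY)\quad\text{and}\quad\cS=\cW\setminus\cY.
\]
By \eqref{eq:inv} and the submodularity of $\kappa$,
\begin{align*}
f(\cR)&\ge\kappa(\cZ)-\kappa(\cZ\cap(\cW\cup\cY))\\
&\ge\kappa(\cZ')-\kappa(\cW\cup\cY).
\end{align*}
Next, $\cR\subseteq\cX\setminus\cW$ and $(\cX\setminus\cW)\cup\cS=\cX\setminus(\cW\cap\cY)$. The submodularity of $f$, the minimizing property of $\cW$ and the submodularity of $\kappa$ give, in this order,
\begin{align*}
f(\cR\cup\cS)-f(\cR)&\ge f(\cX\setminus(\cW\cap\cY))-f(\cX\setminus\cW)\\
&\ge\kappa(\cW)-\kappa(\cW\cap\cY)\\
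&\ge\kappa(\cW\cup\cY)-\kappa(\cY).
\end{align*}
Adding the two bounds proves \eqref{eq:inv} for $\cZ'$.

At termination, $\cW\subseteq\cZ$ and $g=f(\cX\setminus\cW)+\kappa(\cW)$. Hence $g\ge f(\cZ\setminus\cW)+\kappa(\cW)\ge\kappa(\cZ)$ by \eqref{eq:inv}. Also $g\ge f(\cX\setminus\cZ)\ge\rho\,\Phi^\star(\cX\setminus\cZ)$, by the planner's guarantee in the last iteration.
\end{proof}

\begin{lemma}\label{lem:improve}
The attack maintained by \NRT\ is always $\tau$-blocking, and line~\ref{l:upd} strictly decreases its price.
\end{lemma}

\begin{proof}
The attack $(\cV,\emptyset)$ is $\tau$-blocking because $\tau>0$. Consider an update from a $\tau$-blocking attack $(\cA,\cF)$ to $(\cA',\cF')$, and write $\cZ=\cZ_\cX$. Lemma~\ref{lem:bait} applies with $\kappa=\rho\tau\kappa_\cX/b_\cX$. Since $g_\cX<\rho\tau$, it gives
\begin{equation}\label{eq:fail}
\kappa_\cX(\cZ)<b_\cX\quad\text{and}\quad\Phi^\star(\cX\setminus\cZ)<\tau.
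\end{equation}

Since $\delta(\cD)\subseteq\cF'$, each component $\cC$ of $\cG-\cF'$ lies inside $\cD$ or is disjoint from it. In the first case, $\cC\setminus\cA'\subseteq\cX\setminus\cZ$, and \eqref{eq:fail} applies. In the second case, $\cC$ lies in one component of $\cG-\cF$, and $\cC\setminus\cA'=\cC\setminus\cA$. In both cases $\Phi^\star(\cC\setminus\cA')<\tau$, so the new attack is $\tau$-blocking.

The update withdraws the attacks on all sensors in $\cD$ and on all links touching $\cD$. By \eqref{eq:mu}, this saves at least $\mu(\cD)$. It then spends $\sigma|\cZ\cap\cD|+|\delta(\cD)|$, and $|\delta(\cD)|\le|\delta_\cX(\cD)|+|\delta(\cX)|$. The price therefore changes by at most
\[
\sigma|\cZ\cap\cD|+|\delta_\cX(\cD)|+|\delta(\cX)|-\mu(\cD)=\kappa_\cX(\cZ)-b_\cX.
\]
This is negative by \eqref{eq:fail}.
\end{proof}

\textit{Termination and the final target.} Write $\CLV$ for $\CLV(\gamma_s,\gamma_c)$. If $\gamma_s\ge N$, then $\CLV=0$ and there is nothing to prove. Otherwise,
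\[
\bar v\le\CLV\le N\bar v/\rho.
\]
The first inequality holds because some robot with $v_i\ge\bar v$ keeps its sensor. For the second, disable the $\gamma_s$ robots with the largest $v_i$, and use subadditivity together with $\Phi^\star(\{i\})\le v_i/\rho$. So we may assume $\bar v>0$.

Line~\ref{l:lower} lowers $\tau$ only when a $\tau$-blocking attack fits within the budgets $(\gamma_s,\gamma_c)$. In that case $\tau>\CLV$. The initial target is at least $\CLV$, so at all times
\begin{equation}\label{eq:tau}
\tau\ge(1-\epsilon)\,\CLV .
\end{equation}
In particular, only $O(\epsilon^{-1}\log(N/\rho))$ targets are used. The price takes at most $(N+1)(|\cE|+1)$ values. By Lemma~\ref{lem:improve}, this bounds the number of rounds for each target. The clusters are disjoint, so by Lemma~\ref{lem:bait} each round has at most $2N$ iterations of \Bait. Each iteration calls the planner once and minimizes one function, which is submodular by Lemma~\ref{lem:kappa}. This proves Theorem~\ref{thm:time}.

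\textit{The returned plan.} Consider the last round, and let $\cP^+$ be its set of clusters with $b_\cX>0$. At line~\ref{l:dec} we always have $\mu(\cV)\ge\gamma_c+1$. This also holds after a reset, because $\sigma N\ge\gamma_c+1$. By (D1),
\begin{equation}\label{eq:credit}
\sum_{\cX\in\cP^+}b_\cX\ge(1-\epsilon)\mu(\cV)\ge(1-\epsilon)(\gamma_c+1).
\end{equation}
Every $\cX\in\cP^+$ has $g_\cX\ge\rho\tau$. By the definition of $g_\cX$,
\begin{equation}\label{eq:cert}
\Phi(\bu_{\cX\setminus\cY})\ge\rho\tau\Big(1-\frac{\kappa_\cX(\cY)}{b_\cX}\Big)\quad\text{for all }\cY\subseteq\cX.
\end{equation}

We may assume $\xi<1-\epsilon$, since otherwise \eqref{eq:main} is trivial. Let $(\cA^\circ,\cF^\circ)$ be any attack with $|\cA^\circ|\le\alpha_s$ and $|\cF^\circ|\le\alpha_c$. For $\cX\in\cP^+$, put $\cF_\cX=\cF^\circ\cap\cE(\cX)$, and let $\cD_\cX$ be the set that (D2) provides for $\cF_\cX$. Define
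\[
\cY_\cX=\cX\setminus(\cD_\cX\setminus\cA^\circ).
\]
We have $\cY_\cX\cap\cD_\cX\subseteq\cA^\circ\cap\cX$ and $\delta_\cX(\cD_\cX)\subseteq\cF_\cX$. Taking $\cD=\cD_\cX$ in \eqref{eq:kappa} therefore gives
\[
\kappa_\cX(\cY_\cX)\le\sigma|\cA^\circ\cap\cX|+(1+L/\epsilon)|\cF_\cX|.
\]
Summed over $\cP^+$, the right side is at most $(\gamma_c+1)\xi$. By \eqref{eq:credit}, some cluster has $\kappa_\cX(\cY_\cX)/b_\cX\le\xi/(1-\epsilon)$. For this cluster, \eqref{eq:cert} and \eqref{eq:tau} give
\[
\Phi(\bu_{\cD_\cX\setminus\cA^\circ})\ge\rho\tau\Big(1-\frac{\xi}{1-\epsilon}\Big)\ge\rho(1-\epsilon-\xi)\,\CLV.
\]
The set $\cD_\cX$ meets at most $K$ components of $\cG-\cF^\circ$. By subadditivity and monotonicity, one of them has at least a $1/K$ fraction of this value. This proves Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lb}}

Identify the robots with $\{0,1\}^d$. Set
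\begin{gather*}
k=N^{9/10},\qquad q=N^{1/5},\qquad \theta=\frac1{8K},\qquad t=\lfloor\theta k\rfloor,\\
\ell=\lceil(a+1)x\rceil,\qquad w=\lceil10\ln(2\ell)\rceil,\\
m=\lceil2\ln(16K^2)\rceil,\qquad \alpha_c=2Nmw.
\end{gather*}
Since $20\le x\le d$, we have
\[
\ell\le3ax\le3ad,\qquad w\le17\ln(ax),\qquad m\le10\log_2K.
\]
In particular, $w\le d$ for large $d$, and
\begin{equation}\label{eq:budget}
\beta_c\alpha_c\le Nd/20 .
\end{equation}

\subsubsection{A random partition}
A \textit{test} consists of a uniformly random set of $w$ coordinates and independent uniformly random bits for them. It accepts the robots that have these bits in these coordinates. Draw $m2^w$ independent tests. Put two robots in the same \textit{class} if exactly the same tests accept them, and call the resulting partition $\cQ$. For a class $\cC$, let $\cU_\cC=\bigcup_{i\in\cC}\cU_i$.

A test separates the ends of a given link only if it uses the link's direction and its other $w-1$ bits match. This has probability $(w/d)2^{1-w}$. There are $Nd/2$ links, so the expected number of links between classes is at most $Nmw$. By Markov's inequality, with probability at least $1/2$ there are at most $\alpha_c$ of them. Call $\cQ$ \textit{cheap} in that case.

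\begin{lemma}\label{lem:hide}
For every fixed $\cS\subseteq\cU$ with $|\cS|\le k$,
\[
\Pr\big[\,|\cS\cap\cU_\cC|>t\text{ for some }\cC\in\cQ\,\big]\le N^{-(a+1)}.
\]
\end{lemma}

\begin{proof}
Enlarge $\cS$ to exactly $k$ elements. Then $\nu(i)=|\cS\cap\cU_i|/k$ is a distribution on the robots, and $\nu(i)\le q/k=N^{-0.7}$. Let $B$ be the event that some class has $\nu$-mass above $\theta$. It suffices to bound $\Pr[B]$.

The binary entropy of $0.1$ is below $0.47$, so a Hamming ball of radius $d/10$ contains at most $N^{0.47}$ robots. Its mass is thus at most $N^{-0.23}$, which is at most $\theta/(2\ell)$ for large $d$.

Draw robots $i_1,\dots,i_\ell$ from $\nu$, independently of each other and of the tests. Let $H$ be the event that they lie in one class and have pairwise distances at least $d/10$. Suppose that $B$ occurs, and fix a class of mass above $\theta$. Given the earlier draws, each draw has probability at least $\theta/2$ of landing in this class and outside the balls around them. Hence
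\[
\Pr[H]\ge\Pr[B]\,(\theta/2)^\ell.
\]

For an upper bound, fix $\ell$ robots with pairwise distances at least $d/10$. A test accepts a given one of them with probability $2^{-w}$. Conditioned on this, it accepts a second one only if its coordinates avoid all positions where the two differ. That has probability at most $0.9^w\le1/(2\ell)$. So a test accepts exactly one of the $\ell$ robots with probability at least $\ell2^{-w}/2$, and in that case they do not all lie in one class. The tests are independent, so
\[
\Pr[H]\le(1-\ell2^{-w}/2)^{m2^w}\le e^{-m\ell/2}.
\]
Combining the two bounds gives
\[
\Pr[B]\le(16Ke^{-m/2})^\ell\le K^{-\ell}\le N^{-(a+1)}.\qedhere
\]
\end{proof}

\subsubsection{The objective}
From now on, condition $\cQ$ on being cheap. This at most doubles the probability in Lemma~\ref{lem:hide}. Number the inputs of each robot from $1$ to $q$. Choose $j$ uniformly from this range, independently of $\cQ$, and let $\cO$ consist of the $j$-th input of every robot. Define
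\[
\Phi(\cS)=\min\Big\{k,\ |\cS\cap\cO|+\sum_{\cC\in\cQ}\min\{t,|(\cS\setminus\cO)\cap\cU_\cC|\}\Big\}.
\]
This is the rank function of a truncated partition matroid.

The plan $\cO$ has quality $\min\{k,|\cC|\}$ on any set $\cC$ of robots. The edge-isoperimetric inequality for the hypercube \cite{harper} states that $|\delta(\cC)|\ge|\cC|\log_2(N/|\cC|)$. Suppose that all components of $\cG-\cF$ have fewer than $k$ robots. Summing over them gives $2|\cF|>Nd/10$. By \eqref{eq:budget}, such an attack exceeds the budget $\beta_c\alpha_c$. Therefore
\begin{equation}\label{eq:opt}
\OPT(0,\beta_c\alpha_c)=k.
\end{equation}

On the other hand, the links between classes can be cut within the budget $\alpha_c$. Every component then lies in one class, so every plan satisfies
\begin{equation}\label{eq:bad}
\val(\bu;0,\alpha_c)\le t+|\bu_\cV\cap\cO|.
\end{equation}

\subsubsection{Indistinguishability}
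Fix the algorithm's random bits, and run it on the reference function $\Phi_0(\cS)=\min\{k,|\cS|\}$. This determines at most $N^a$ queries and an output $\bu^0$, none of which depends on $\cQ$ or $j$.

For each query $\cS$, fix a subset $\cS'$ of size $\min\{k,|\cS|\}$. If $|\cS'\cap\cU_\cC|\le t$ for all classes, then $\Phi(\cS')=|\cS'|$. Since $\Phi(\cS')\le\Phi(\cS)\le\Phi_0(\cS)$, it follows that $\Phi(\cS)=\Phi_0(\cS)$. By Lemma~\ref{lem:hide} and a union bound, this holds for all queries with probability at least $1-2/N$. In that event the run on $\Phi$ is identical and also returns $\bu^0$.

We have $\mathbb{E}\,|\bu^0_\cV\cap\cO|=N/q$, and no plan has value above $k$. By \eqref{eq:bad},
\begin{align*}
\mathbb{E}\,\val(\bu;0,\alpha_c)&\le t+\frac Nq+\frac{2k}N\\
&\le k\Big(\frac1{8K}+N^{-1/10}+\frac2N\Big)<\frac kK.
\end{align*}
The last step uses $N^{-1/10}\le K^{-2}\le1/(2K)$ and $2/N\le1/(8K)$. Averaging over the random bits, some fixed pair $(\cQ,j)$ satisfies the same strict bound. Together with \eqref{eq:opt}, this proves the theorem. \hfill$\square$

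\subsection{Proof of Corollary~\ref{cor:geo}}

Take the hypercube with $n=2^d$ robots and $M=nd/2$ links, and number the robots and the links. We add \textit{relays}, each with a single input that contributes nothing to $\Phi$.
\begin{itemize}
\item Place robot $i$ at $(2i,0,0)$.
\item Place $d$ relays at each point $(2i,0,z)$, for $z=1,\dots,2M$. Together with robot $i$, they form its \textit{column}.
\item For the $h$-th link $\{i,i'\}$ with $i<i'$, place one relay at each of $(2i,1,2h)$, $(2i',1,2h)$, and $(y,2,2h)$ for $y=2i,\dots,2i'$. They form its \textit{chain}.
\end{itemize}
Join robots at distance at most $1$. Then each column is connected, each chain is a path joining the two corresponding columns, and there are no other adjacencies. The total number $N$ of robots satisfies $n\le N\le n^3$ for large $d$.

An attack on the hypercube's links can be reproduced at the same cost by cutting one link in each corresponding chain. For the converse, the $d$ relays per level provide $d$ link-disjoint paths up each column from its original robot. Assign one of them to each incident hypercube link. The hypercube's links then correspond to pairwise link-disjoint paths between the original robots. An attack $\cF$ on the new network breaks at most $|\cF|$ of these paths. Cutting the corresponding links in the hypercube partitions the original robots at least as finely as $\cF$ does.

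Hence $\val(\bu;0,\alpha)$ is the same in both networks, for every plan and every budget $\alpha$. Apply Theorem~\ref{thm:lb} to the hypercube with exponent $3a$. This is allowed because $N^a\le n^{3a}$ and $K\le N^{1/60}\le n^{1/20}$. Since $x/3\le\log_Kn\le x$ for $x=\log_KN$, the resulting slack is at least $cx/\ln(ax)$ for an absolute constant $c>0$. Reducing the slack to this value can only increase $\OPT$. \hfill$\square$

\end{document}
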